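# SHARP RATES FOR THE MOREAU–YOSIDA REGULARIZATION OF ELLIPTIC CONTROL PROBLEMS IN MEASURE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic control problems with measures as controls have a box-constrained predual. Clason and Kunisch proved in dimensions two and three that its Moreau–Yosida regularization converges as the penalty parameter $c$ tends to infinity. We determine the speed of convergence. For a class of divergence form operators with bounded coefficients, any dimension $n\ge2$ and targets in $L^q$, $2\le q\le\infty$, the error is $O(c^{-\kappa})$ with an explicit exponent $\kappa\ge 0$. The formula for $\kappa$ changes at $q=n/(n-2)$, where the error is $O((c\log c)^{-\kappa})$. If the leading coefficients are Lipschitz near some point, these bounds are sharp on all sufficiently large balls of $L^q$, including the logarithm. If they are locally Lipschitz and $n/2<q<\infty$, the exponent is exact for a generic target with nonzero optimal control. For $L^2$ targets it equals $1/6$ in two and $1/14$ in three dimensions. For the Laplacian, we construct a smooth target for which the largest exponent, $1/4$, cannot be improved.

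## 1. Introduction

We study the approximation of the problem

$$
\min_{u\in\mathcal M(\Omega)} J(u):=\frac12\|y-z\|_{L^2}^2+\alpha\|u\|_{\mathcal M}\qquad\text{s.t. } Ay=u,\quad y|_{\partial\Omega}=0. \tag{$\mathcal P$}
$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain, $\alpha>0$, $z\in L^2(\Omega)$, and $Ay=-\operatorname{div}(a\nabla y)+b\cdot\nabla y+a_0y$ has real coefficients. Our standing hypothesis is

$$
a,\ b,\ \operatorname{div}b,\ a_0\in L^\infty,\qquad a\text{ is uniformly elliptic},\qquad A:H_0^1(\Omega)\to H^{-1}(\Omega)\text{ is injective}. \tag{H}
$$

Clason and Kunisch [7] solve $(\mathcal P)$ by passing to its predual and penalizing the resulting box constraints with a parameter $c$. For $n\in\{2,3\}$ and $H^2$-regular operators, they establish the duality [7, Thm. 2.4] and the convergence of the regularized solutions [7, Thm. 3.1], without a rate. We extend both results to all $n\ge 2$ under (H) and identify the rate. For $2\le q\le\infty$, let $q_*=n/(n-2)$, with $q_*=\infty$ if $n=2$, and put

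$$
\kappa=\begin{cases}\dfrac{2q-n}{2(2q+n(q-1))},&q<q_*,\\[2mm] \dfrac{q-2}{4(q-1)},&q\ge q_*,\end{cases}
\qquad
\rho(c)=\begin{cases}c^{-\kappa},&q\ne q_*,\\ (c\log c)^{-\kappa},&q=q_*,\end{cases} \tag{1.1}
$$

where $\kappa=1/4$ for $q=\infty$. Some values of $\rho(c)$ are:

| | $q=2$ | $q=3$ | $q=\infty$ |
|---|---|---|---|
| $n=2$ | $c^{-1/6}$ | $c^{-1/5}$ | $(c\log c)^{-1/4}$ |
| $n=3$ | $c^{-1/14}$ | $(c\log c)^{-1/8}$ | $c^{-1/4}$ |
| $n\ge4$ | $1$ | $c^{-1/8}$ | $c^{-1/4}$ |

The errors in the predual solution, the multiplier and the state are $O(\rho(c))$ on bounded sets of targets in $L^q$ (Thm. 3.2). No assumption on the active set or on the optimal control is needed. If $a$ is Lipschitz on some ball, the worst error on every sufficiently large ball of targets is exactly of this order (Thm. 4.2). The entry $1$ means that convergence holds for each target, but not uniformly. These two theorems are our main result.

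The closest earlier work is by Hintermüller, Schiela and Wollner [10] on state constraints, of which the predual is an instance. From a uniform $C^\beta$ bound on the constrained variable, $\beta\le2$, they obtain the error exponent $\beta/(2(\beta+n))$. They improve it under further conditions on the multipliers and give numerical evidence for sharpness. The regularization error for measure-valued controls is also studied in Pieper's thesis [12]. Since $\beta=2-n/q$ gives the first line of (1.1), we regard the upper bound for $q<q_*$ as essentially known. That formula never exceeds $1/(n+2)$, however, and it is not sharp for $q>q_*$. To our knowledge, the scale of rates for $q\ge q_*$, its logarithmic factors and the matching lower bounds are new.

Rates under additional control bounds are given in [15]. Chizat [5] compares with mollified minimizers to obtain tight rates for optimal values in problems with smooth kernels, and we use the same principle. The boundedness of the optimal state for bounded targets is due to Pieper and Vexler [13], and in all dimensions to Ponce and Wilmet [14].

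Section 2 treats duality and the integrability of the state. Section 3 contains the upper bounds. Section 4 gives lower bounds in the worst case (Sect. 4.1), for generic targets (Sect. 4.2) and for a smooth target (Sect. 4.3). The controls of bounded variation studied in [7] are not considered.

### 1.1. Notation and background

We write $\|\cdot\|_s$ for the norm of $L^s$, $s'$ for the conjugate exponent, and $(\cdot,\cdot)$ for the inner product of $L^2$. The space $\mathcal M=\mathcal M(\Omega)$ is the dual of $C_0$, the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$. Constants $C$ may depend on $\Omega$, $A$, $\alpha$, $q$ and a bound $M$ for $\|z\|_q$. The notation $f\asymp g$ means $C^{-1}g\le f\le Cg$.

#### 1.1.1. Equations with measure data

By the Fredholm alternative, $A$ and $A^*$ are invertible. For $s>n$, their inverses map $W^{-1,s}$ boundedly into $C_0\cap C^{0,\beta}(\overline\Omega)$ for some $\beta>0$ [8, Thms. 8.15, 8.29]. The same therefore holds for data in $L^s$ with $s>n/2$. For $u\in\mathcal M$, the state $y=A^{-1}u$ is defined by

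$$
\int_\Omega yf\,dx=\int_\Omega A^{-*}f\,du\qquad\text{for all } f\in L^s,\ s>n/2. \tag{1.2}
$$

We set $J(u)=\infty$ if $y\notin L^2$. For $\varphi\in C_c^\infty(\Omega)$, the distribution $A^*\varphi$ can be approximated in $W^{-1,n+1}$ by bounded functions. Hence $A^{-*}L^\infty$ is dense in $C_0$, and $A^{-1}$ is injective on $\mathcal M$.

#### 1.1.2. Resolvents and kernels

Fix a sufficiently large $\omega\ge0$, and let $L=A+\omega$ and $R_t=(I+tL)^{-1}$. We use the following classical facts; see [11, Chaps. 4, 6] and [1].

The operator $L$ is coercive. The operators $R_t$ and $R_t^*$ are positive contractions on every $L^s$, $1\le s\le\infty$, and converge strongly to $I$ as $t\to0$ if $s<\infty$. The kernel $k_s$ of $e^{-sL}$ satisfies, for some $\gamma>0$,

$$
0\le k_s(x,\xi)\le Ce^{-s}\Gamma_s(x-\xi),\qquad \Gamma_s(x):=s^{-n/2}e^{-\gamma|x|^2/s}.
$$

For each $r_0>0$ there are $C$ and $r_1\in(0,r_0)$ such that $k_s(x,\xi)\ge C^{-1}s^{-n/2}$ whenever $\operatorname{dist}(\xi,\partial\Omega)\ge r_0$ and $|x-\xi|\le\sqrt s\le r_1$.

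We extend $L^{-1}$ and $R_t$ to measures as in (1.2). By transposition, $y=A^{-1}u$ satisfies

$$
y=L^{-1}u+\omega L^{-1}y,\quad A^{-1}R_tu=R_ty,\quad y-R_ty=tR_t(u+\omega y),\quad \|R_tu\|_1\le\|u\|_{\mathcal M}. \tag{1.3}
$$

Let $G(x)=|x|^{2-n}$ for $n\ge3$ and $G(x)=\log(e+1/|x|)$ for $n=2$. Integrating the upper kernel bound gives

$$
|R_tu|\le C\int_0^\infty e^{-s}\,\Gamma_{st}*|u|\,ds,\qquad |L^{-1}u|\le C\,G*|u|. \tag{1.4}
$$

If $\mu\ge0$ is supported at distance more than $r_0$ from $\partial\Omega$, the lower bound gives

$$
L^{-1}\mu(x)\ge C^{-1}\int_0^{r_1}\mu(B_r(x))\,r^{1-n}\,dr\quad\text{a.e. in }\Omega. \tag{1.5}
$$

Finally, $A^{-1}=(I+\omega A^{-1})L^{-1}$, and $A^{-1}$ is bounded on $L^2$ and on $L^\infty$. Thus

$$
\|A^{-1}u\|_q\le C\|L^{-1}u\|_q,\qquad 2\le q\le\infty. \tag{1.6}
$$

## 2. Duality and regularity

### 2.1. The predual problem

Let $\mathcal W=\{p\in H_0^1:A^*p\in L^2\}$, with norm $\|A^*p\|_2$. In the setting of [7], this space is $H^2\cap H_0^1$. Reversing the sign of $p$ used there, we consider

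$$
\min_{p\in\mathcal W}\ \frac12\|z-A^*p\|_2^2-\frac12\|z\|_2^2\qquad\text{s.t. } |p|\le\alpha\ \text{ a.e.} \tag{$\mathcal P^*$}
$$

For $n\ge4$, the embedding $\mathcal W\subset C_0$ is not available. The following lemma replaces it.

**Lemma 2.1.** *If $p\in\mathcal W\cap L^\infty$, $u\in\mathcal M$ and $y=A^{-1}u\in L^2$, then $(y,A^*p)\le\|p\|_\infty\|u\|_{\mathcal M}$.*

*Proof.* The function $p_t=R_t^*p$ satisfies $\|p_t\|_\infty\le\|p\|_\infty$ and $A^*p_t=(p-p_t)/t-\omega p_t\in L^\infty$. By (1.2), the inequality holds for $p_t$. It passes to the limit because $A^*p_t=R_t^*A^*p\to A^*p$ in $L^2$. ∎

**Theorem 2.2.** *Problems $(\mathcal P)$ and $(\mathcal P^*)$ have unique solutions $u^*$ and $p^*$, and their optimal values sum to zero. The pair $(u^*,p^*)\in\mathcal M\times\mathcal W$ is characterized by*

$$
y^*:=A^{-1}u^*=z-A^*p^*,\qquad |p^*|\le\alpha,\qquad (y^*,A^*p^*)=\alpha\|u^*\|_{\mathcal M}. \tag{2.1}
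$$

*The map $z\mapsto y^*$ is nonexpansive in $L^2$.*

*Proof.* A minimizing sequence is bounded in $\mathcal M$, and its states are bounded in $L^2$. Since (1.2) passes to weak limits, a minimizer exists. It is unique by strict convexity in $y$ and injectivity of $A^{-1}$.

Set $p^*=A^{-*}(z-y^*)$. The variations $u^*+sw$, $s\downarrow0$, give $(p^*,w)\le\alpha\|w\|_1$ for $w\in L^2$, so $|p^*|\le\alpha$. The variations $(1+s)u^*$ give the last relation in (2.1).

Conversely, (2.1) implies for every $w\in\mathcal M$ with $A^{-1}w\in L^2$ that

$$
J(w)-J(u^*)=\frac12\|A^{-1}w-y^*\|_2^2+\alpha\|w\|_{\mathcal M}-(A^{-1}w,A^*p^*). \tag{2.2}
$$

This is nonnegative by Lemma 2.1. The lemma also gives $(z-A^*p^*,A^*(p-p^*))\le0$ for feasible $p$, so $p^*$ solves the strictly convex problem $(\mathcal P^*)$. Moreover, (2.1) yields $J(u^*)=\frac12\|z\|_2^2-\frac12\|y^*\|_2^2$, which is the assertion on the optimal values.

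For two targets, (2.1) and Lemma 2.1 give $(y_1^*-y_2^*,A^*(p_1^*-p_2^*))\ge0$. This means $\|y_1^*-y_2^*\|_2^2\le(y_1^*-y_2^*,z_1-z_2)$. ∎

### 2.2. Integrability of the optimal state

The next proof combines the truncation argument of [14], which rests on an inequality of Brezis and Ponce [2], with an interpolation argument in the manner of [3].

**Proposition 2.3.** *If $2\le q\le\infty$ and $\|z\|_q\le M$, then $\|y^*\|_q+\|u^*\|_{\mathcal M}\le C$.*

*Proof.* The inequality $J(u^*)\le J(0)$ bounds $\|u^*\|_{\mathcal M}$ and $\|y^*\|_2$.

We first treat the problem with $L$ in place of $A$, and denote its optimal state by $S(z)$. Let $y=L^{-1}u\in L^2$ and $k\ge0$. Put $v=(y-k)_+$, $g=y-v$ and $D=(I-R_t)/t$. On $\{y>k\}$ we have $Dg\ge0$, and on $\{y\le k\}$ we have $Dv\le0$. In both cases $|Dg|\le|Dy|-Dv$. Since $\int Dv\ge0$ and $Dy=R_tu$, it follows that

$$
\|Dg\|_1\le\|u\|_{\mathcal M}.
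$$

As $L^{-1}Dg=R_tg\to g$, the function $g=\min(y,k)$ is the state of a measure of norm at most $\|u\|_{\mathcal M}$. If $z\le k$, then $|g-z|\le|y-z|$. By uniqueness and symmetry, $|z|\le k$ therefore implies $|S(z)|\le k$.

Now compare a general target with its truncation at $\pm k$. Nonexpansiveness gives

$$
\|(|S(z)|-k)_+\|_2^2\le\|(|z|-k)_+\|_2^2\qquad\text{for all }k\ge0 .
$$

Integration against $k^{s-3}dk$ shows $\|S(z)\|_s\le\|z\|_s$ for $2<s<\infty$. The cases $s=2$ and $s=\infty$ are immediate.

We return to $A$. By (1.3), $(u^*,p^*)$ satisfies (2.1) for the operator $L$ and the target $z+\omega p^*-\omega L^{-1}y^*$, with state $y^*-\omega L^{-1}y^*$. Consequently

$$
\|y^*\|_s\le\|z\|_s+\omega\|p^*\|_s+2\omega\|L^{-1}y^*\|_s,\qquad 2\le s\le q .
$$

By (1.4), $L^{-1}$ maps $L^{s_1}$ into $L^{s_2}$ if $0\le1/s_1-1/s_2\le1/n$. Finitely many steps lead from $s=2$ to $s=q$. ∎

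**Corollary 2.4.** *Assume in addition that $q>n/2$. Then the positive and negative parts $u_\pm^*$ are supported in $\{p^*=\pm\alpha\}$. These sets have distance at least $2r_0$ from each other and from $\partial\Omega$, where $r_0\ge C^{-1}$. Moreover, $\|L^{-1}|u^*|\|_q\le C$.*

*Proof.* Since $\|A^*p^*\|_q\le C$, the function $p^*\in C_0$ is bounded in a Hölder norm. By (1.2) and (2.1), $\int p^*du^*=\alpha\|u^*\|_{\mathcal M}$. This proves the claims on the supports.

By (1.4), $L^{-1}u_+^*\le C$ outside the $r_0$-neighborhood of $\operatorname{supp}u_+^*$. Inside it, $L^{-1}u_+^*=L^{-1}u^*+L^{-1}u_-^*\le|L^{-1}u^*|+C$. Finally, $\|L^{-1}u^*\|_q\le C$ by (1.3) and Proposition 2.3. The argument for $u_-^*$ is the same. ∎

## 3. Convergence of the regularization

For $c\ge2$, let $p_c$ be the unique solution of

$$
\min_{p\in\mathcal W}\ \frac12\|z-A^*p\|_2^2-\frac12\|z\|_2^2+\frac c2\|(|p|-\alpha)_+\|_2^2. \tag{$\mathcal P_c^*$}
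$$

Its optimality system is

$$
y_c:=A^{-1}u_c=z-A^*p_c,\qquad u_c=c\,\operatorname{sign}(p_c)(|p_c|-\alpha)_+ . \tag{3.1}
$$

Thus $p_c-u_c/c\in\alpha\,\partial|\cdot|(u_c)$, so the multiplier $u_c$ minimizes $J(w)+\frac1{2c}\|w\|_2^2$ over $L^2$ (cf. [7, Rem. 3.2]). Since $u_c$ is a monotone function of $p_c$, the map $z\mapsto y_c$ is again nonexpansive.

We let $u^*$ act on $\mathcal W$ by $p\mapsto(y^*,A^*p)$; for $n\le3$ this is integration against $u^*$. The three errors of interest then coincide:

$$
e_c(z):=\|p_c-p^*\|_{\mathcal W}=\|u_c-u^*\|_{\mathcal W^*}=\|y_c-y^*\|_2 .
$$

By (2.2), the error in the optimal value is

$$
E_c(z)=\min_{w\in L^2}\Big\{\frac12\|A^{-1}w-y^*\|_2^2+\int_\Omega(\alpha|w|-p^*w)\,dx+\frac1{2c}\|w\|_2^2\Big\}. \tag{3.2}
$$

The minimum is attained at $u_c$, and all three terms are nonnegative.

### 3.1. Smoothing of the optimal control

We call $(n,q)$ *subcritical* if $q<q_*$, *critical* if it equals $(2,\infty)$ or $(3,3)$, and *supercritical* otherwise. The first two cases occur only for $n\le3$. With $\ell(t)=\log(e+1/t)$, define $X(t)$ and $t_c$ as follows.

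| | $X(t)$ | $t_c$ |
|---|---|---|
| subcritical | $t^{-n/2}$ | $c^{-2q'/(2q'+n)}$ |
| critical | $t^{-n/2}\ell(t)^{-1/(n-1)}$ | $c^{-1/2}(\log c)^{-1/(n(n-1))}$ |
| supercritical | $t^{-q'}$ | $c^{-1/2}$ |

Substitution shows that in each case

$$
X(t_c)/c\ \asymp\ t_cX(t_c)^{1/q}\ \asymp\ \rho(c)^2. \tag{3.3}
$$

**Lemma 3.1.** *If $\|z\|_q\le M$, then $\|R_tu^*\|_2^2\le CX(t)$ for $0<t\le1$.*

*Proof.* By (1.3) and Proposition 2.3, $\|R_tu^*\|_1\le C$ and $\|R_tu^*\|_q\le C/t$. The inequality $\|f\|_2^2\le\|f\|_1^{2-q'}\|f\|_q^{q'}$ settles the supercritical case. The subcritical case follows from (1.4) and $\|\Gamma_s\|_2=Cs^{-n/4}$.

In the critical case let $\mu=|u^*|$. Let $\mathcal Q_j$ be the family of half-open dyadic cubes of side $2^{-j}$, and let $Q_j(x)$ be the one containing $x$. By Corollary 2.4 and (1.5), there is $j_0\le C$ such that

$$
\Big\|\sum_{i\ge j_0}2^{i(n-2)}\mu(Q_i(\cdot))\Big\|_{L^q(\mathbb R^n)}\le C. \tag{3.4}
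$$

Let $j\ge j_0$. For $(n,q)=(2,\infty)$, (3.4) gives $(j-j_0+1)\mu(Q)\le C$ for all $Q\in\mathcal Q_j$. For $(n,q)=(3,3)$, it gives $\sum_{i\ge j_0}S_i\le C$, where $S_i=\sum_{Q\in\mathcal Q_i}\mu(Q)^3$. The sequence $S_i$ is nonincreasing, so $(j-j_0+1)S_j\le C$. Using $\mu(\Omega)\le C$, and the Cauchy–Schwarz inequality if $n=3$, we obtain in both cases

$$
\sum_{Q\in\mathcal Q_j}\mu(Q)^2\le C(j-j_0+1)^{-1/(n-1)} .
$$

If $2^{-j}\le\sqrt s<2^{1-j}$, the inequality $2\mu(Q)\mu(Q')\le\mu(Q)^2+\mu(Q')^2$ yields

$$
\|\Gamma_s*\mu\|_2^2\le Cs^{-n/2}\iint e^{-\gamma|\xi-\xi'|^2/(2s)}\,d\mu(\xi)\,d\mu(\xi')\le Cs^{-n/2}\sum_{Q\in\mathcal Q_j}\mu(Q)^2 .
$$

Together with the trivial bound $Cs^{-n/2}$ for larger $s$, this proves $\|\Gamma_s*\mu\|_2^2\le CX(s)$ for all $s>0$. The claim follows from (1.4), because $\ell(t)\le\ell(st)(1+\log(1+s))$ and $n/4<1$. ∎

### 3.2. Error estimates

**Theorem 3.2.** *Assume* (H), *and let $2\le q\le\infty$ and $\|z\|_q\le M$. Then*

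$$
e_c(z)^2+\frac1c\|u_c\|_2^2\le2E_c(z)\le C\rho(c)^2\qquad\text{for all }c\ge2. \tag{3.5}
$$

*If $q<\infty$, then $E_c(z)=o(\rho(c)^2)$ for each fixed $z\in L^q$.*

*Proof.* The first inequality follows from (3.2). For the second, we use the competitor $R_tu^*$, whose state is $y_t=R_ty^*$. Its $L^1$ norm is at most $\|u^*\|_{\mathcal M}$, so

$$
E_c(z)\le\Big(y^*-y_t,\ z-\frac{y^*+y_t}2\Big)+\frac1{2c}\|R_tu^*\|_2^2. \tag{3.6}
$$

The second factor in the inner product is bounded in $L^q$ by Proposition 2.3. By (1.3), Lemma 3.1 and interpolation between $L^1$ and $L^2$,

$$
\|y^*-y_t\|_1\le Ct,\qquad\|y^*-y_t\|_{q'}\le CtX(t)^{1/q}. \tag{3.7}
$$

Hence $E_c(z)\le CtX(t)^{1/q}+CX(t)/c$. The choice $t=t_c$ and (3.3) prove (3.5).

Let $q<\infty$. As $t\to0$, the second factor converges strongly in $L^q$. By (3.7), $(y^*-y_t)/(tX(t)^{1/q})$ is bounded in $L^{q'}$ and tends to zero in $L^1$, hence weakly in $L^{q'}$. The inner product in (3.6) is therefore $o(tX(t)^{1/q})$. Taking $t=\Lambda t_c$ gives $\limsup E_c(z)/\rho(c)^2\le C/\Lambda$ for every $\Lambda\ge1$. ∎

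In particular, $e_c(z)\to0$ for every $z\in L^2$ in every dimension. The multipliers also converge in a stronger sense.

**Corollary 3.3.** *For $z\in L^2$, we have $u_c\rightharpoonup^*u^*$ in $\mathcal M$ and $\|u_c\|_1\to\|u^*\|_{\mathcal M}$. For $z\in L^\infty$, also $y_c\to y^*$ in $H_0^1$ and $u_c\to u^*$ in $H^{-1}$.*

*Proof.* The first claim follows from $y_c\to y^*$, the inequalities $0\le J(u_c)-J(u^*)\le E_c(z)\to0$, and the injectivity of $A^{-1}$.

Let $z\in L^\infty$. Then $Ly_t=(y^*-y_t)/t$ is bounded in $L^1$ and $y_t$ is bounded in $L^\infty$. By coercivity, $y_t\rightharpoonup y^*$ in $H_0^1$. Hence

$$
t^{-1}\|y^*-y_t\|_2^2=\langle Ly_t,y^*-y_t\rangle\le\langle Ly^*,y^*-y_t\rangle\to0,
$$

so that $\|R_tu^*\|_2^2=o(1/t)$. Using (3.6) with $t=\eta c^{-1/2}$ and letting $\eta\to0$, we find $E_c(z)=o(c^{-1/2})$. It follows that

$$
|\langle Ly_c,y_c-y^*\rangle|\le(\|u_c\|_2+\omega\|y_c\|_2)\,e_c(z)\le2c^{1/2}E_c(z)+o(1)\to0 .
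$$

By coercivity, $y_c$ is bounded in $H_0^1$ and so converges weakly to $y^*$. Then $\langle L(y_c-y^*),y_c-y^*\rangle\to0$, which gives strong convergence of $y_c$ and of $u_c=Ay_c$. ∎

## 4. Sharpness of the rates

We construct targets by prescribing $u^*$ and $p^*$ and reading off $z$ from (2.1). Fix $\zeta\in C_c^\infty(B_2(0))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1(0)$.

### 4.1. Worst-case targets

The controls below are concentrated on arrays of small balls, as in the homogenization problem of Cioranescu and Murat [6]. For $q\le q_*$ we also lower $p^*$ on an annulus around each ball. This forces the regularized control to move its mass much farther than the radius of the balls.

**Proposition 4.1.** *Let $2\le q\le\infty$ with $(n,q)\ne(4,2)$. Let $z_0\in L^q$ have the solution $(u_0,p_0)$ and satisfy $E_c(z_0)=o(\rho(c)^2)$. Suppose that on some open ball $U\Subset\Omega$ the coefficient $a$ is Lipschitz, $p_0=\alpha$ and $u_0=0$. Then for every $\varepsilon>0$,*

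$$
\liminf_{c\to\infty}\ \rho(c)^{-1}\sup_{\|z-z_0\|_q\le\varepsilon}e_c(z)>0 .
$$

*Proof.* In this proof, constants may also depend on $U$, $z_0$ and $\varepsilon$.

*Step 1: the control.* Fix a closed cube $Q\subset U$. For small $\delta>0$, put $X=X(\delta^2)$ and $N=\lceil(\delta^nX)^{-1/n}\rceil^n$. Then $N\delta^n\asymp1/X$. In the subcritical, critical and supercritical cases, $N$ is of order $1$, $|\log\delta|^{1/(n-1)}$ and $\delta^{2q'-n}$, respectively.

Divide $Q$ into $N$ equal cubes with centers $x_i$ and side $h$, and note that $\delta/h\to0$. Let $\mu$ be the indicator function of $\bigcup_iB_\delta(x_i)$, normalized to have integral one. We claim that

$$
\|A^{-1}\mu\|_q\le C. \tag{4.1}
$$

The balls with $|x-x_i|\ge h$ contribute at most $C\int_QG(x-\xi)\,d\xi\le C$ to $G*\mu(x)$. Each of the boundedly many other balls contributes at most $CN^{-1}G_\delta(x-x_i)$, where $G_\delta$ is $G$ truncated at its value on $\partial B_\delta(0)$. Thus

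$$
\|G*\mu\|_q\le C+CN^{-1/q'}\|G_\delta\|_{L^q(B_h(0))}.
$$

The last norm is $O(1)$ for $q<q_*$, $O(|\log\delta|)$ for $(2,\infty)$, $O(|\log\delta|^{1/3})$ for $(3,3)$, and $O(\delta^{2-n/q'})$ for $q>q_*$. In each case it is $O(N^{1/q'})$, so (1.4) and (1.6) give (4.1).

*Step 2: the target.* For $\delta\le r\le h/4$, let $\varphi_r=\sum_i\zeta((\cdot-x_i)/r)$. Since $a$ is Lipschitz on $U$,

$$
\|\varphi_r\|_s+r^2\|A^*\varphi_r\|_s\le C(Nr^n)^{1/s},\qquad1\le s\le\infty. \tag{4.2}
$$

Put $v=\delta^2X^{1/q}$. If $q>q_*$, let $\psi=0$. If $q\le q_*$, let $\psi=\varphi_d-\varphi_\delta$, with $d\in[2\delta,h/4]$ to be chosen; in this case $n/q<2$ and $v\to0$ as $\delta\to0$. In both cases $0\le\psi\le1$, $\psi\mu=0$ and $v\|A^*\psi\|_q\le C$. We can therefore fix $\tau\in(0,1]$, independent of $\delta$ and $d$, such that

$$
z=z_0+\tau A^{-1}\mu-\tau vA^*\psi
$$

satisfies $\|z-z_0\|_q\le\varepsilon$. For small $\delta$, the pair

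$$
u^*=u_0+\tau\mu,\qquad p^*=p_0-\tau v\psi
$$

satisfies (2.1), because $(A^{-1}u_0,A^*\psi)=\int\psi\,du_0=0$ and $(\mu,p^*)=\alpha$. By (1.2), $\tau-\int\varphi_ru_c=(y^*-y_c,A^*\varphi_r)$. Hence

$$
\int\varphi_ru_c\le\frac\tau2\quad\Longrightarrow\quad e_c(z)^2\ge C^{-1}\,\frac{r^{4-n}}N. \tag{4.3}
$$

*Step 3: the case $q>q_*$.* Take $\delta=\eta c^{-1/4}$. By (3.5), $\|u_c\|_2\le Cc^{q'/4}$, and by (4.2), $\|\varphi_\delta\|_2\le C\delta^{q'}$. So $\int\varphi_\delta u_c\le C\eta^{q'}\le\tau/2$ for a small fixed $\eta$. Now (4.3) gives $e_c(z)^2\ge C^{-1}\delta^{4-2q'}\asymp\rho(c)^2$.

*Step 4: the case $q\le q_*$.* Here $n\le3$. Take $\delta^2=t_c$, so that $v\asymp X/c\asymp\rho(c)^2$. For a constant $K\ge1$, define $t$ and $d$ by

$$
t^{2-n/2}=Nv/K,\qquad d=\sqrt t/K .
$$

Keep $K$ fixed and let $c\to\infty$. Then

$$
(t/\delta^2)^{2-n/2}\asymp(K\delta^2X^{1/q'})^{-1}\to\infty .
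$$

Also $Nt^{n/2}\to0$, since $v$ decays like a power of $c$ while $N$ grows at most logarithmically. In particular, $2\delta\le d\le h/4$ for large $c$.

Let $w_0$ be the regularized control for $z_0$, and let $w_1=R_t\mu\ge0$. Inserting $w_0+\tau w_1$ in (3.2) gives

$$
\begin{aligned}
E_c(z)\le{}&2E_c(z_0)+v\int_Q|w_0|+2\alpha\int_{\Omega\setminus U}w_1\\
&+\|A^{-1}(w_1-\mu)\|_2^2+v\int\psi w_1+\frac1c\|w_1\|_2^2 .
\end{aligned} \tag{4.4}
$$

The first term is $o(v)$ by assumption. So is the second: $|u_0|(Q)=0$, and Corollary 3.3 together with lower semicontinuity of the total variation on $\Omega\setminus Q$ gives $\int_Q|w_0|\to0$. By (1.4) and $\int|x|^4\Gamma_s\,dx=Cs^2$, the third term is at most $Ct^2=CvNt^{n/2}/K=o(v)$.

For the remaining terms, summation over the grid gives

$$
\|\Gamma_s*\mu\|_\infty\le CN^{-1}s^{-n/2}(1+\sqrt s/h)^n\le C(s^{-n/2}/N+1).
$$

Since $\|\Gamma_s*\mu\|_1\le C$, (1.4) yields $\|w_1\|_2^2\le Ct^{-n/2}/N$ for large $c$. Using (1.3), (4.1) and (4.2), we obtain

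$$
\|A^{-1}(w_1-\mu)\|_2^2\le C\frac{t^{2-n/2}}N=\frac{Cv}K,\qquad
\int\psi w_1\le C\Big(\frac d{\sqrt t}\Big)^{n/2}\le\frac CK,
$$

as well as $\|w_1\|_2^2/c\le C(X/c)(\delta^2/t)^{n/2}=o(v)$. Altogether,

$$
\limsup_{c\to\infty}E_c(z)/v\le C/K, \tag{4.5}
$$

with $C$ independent of $K$.

On $U$ we have $\alpha-|p^*|=\tau v\psi$. The second and third terms of (3.2) therefore give

$$
\int\varphi_du_c\le\int\psi|u_c|+\|\varphi_\delta\|_2\|u_c\|_2\le\frac{E_c(z)}{\tau v}+C\Big(\frac{cE_c(z)}X\Big)^{1/2}.
$$

By (4.5) and $X/c\asymp v$, we can fix $K$ so that the right-hand side is at most $\tau/2$ for all large $c$. Then (4.3) gives $e_c(z)^2\ge C^{-1}d^{4-n}/N=C^{-1}K^{n-5}v$. ∎

**Theorem 4.2.** *Assume* (H), *let $a$ be Lipschitz on some ball in $\Omega$, and let $2\le q\le\infty$. There is $M_0>0$ such that, for every $M\ge M_0$,*

$$
\sup_{\|z\|_q\le M}e_c(z)\asymp\rho(c),\qquad\sup_{\|z\|_q\le M}E_c(z)\asymp\rho(c)^2\qquad\text{as }c\to\infty .
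$$

*Proof.* By (3.5), only the lower bound for $e_c$ remains. Choose a smooth $p_0$, compactly supported in the given ball, with $0\le p_0\le\alpha$ and $p_0=\alpha$ on a smaller ball $U$. The target $z_0=A^*p_0\in L^\infty$ has $u_0=0$ and $E_c(z_0)=0$. Proposition 4.1 applies unless $(n,q)=(4,2)$.

In that case $\rho=1$. Fix $c$ and $x_0\in U$, and let $z=\Lambda\delta^{-2}\zeta((\cdot-x_0)/\delta)$. Then $\|z\|_2=\Lambda\|\zeta\|_2$, while $\frac12\|y^*-z\|_2^2\le J(Az)\le C\Lambda$. Thus $\|y^*\|_2\ge1$ for a large fixed $\Lambda$ and all small $\delta$. As $\delta\to0$, we have $z\to0$ in $H^{-1}$. Comparison with the zero control gives $\|u_c\|_2^2\le c\|z\|_2^2$ and $\|y_c\|_2^2\le2(y_c,z)$. Hence $y_c$ is bounded in $H_0^1$ and tends to zero in $L^2$, so the supremum of $e_c$ is at least $1$. ∎

### 4.2. Generic targets

If $u^*=0$, the regularization is exact. Let $\mathcal O\subset L^q$ be the set of all other targets, which is open by Theorem 2.2.

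**Theorem 4.3.** *Assume* (H), *let $a$ be locally Lipschitz in $\Omega$, and let $2\le q<\infty$ with $q>n/2$. Then $\sup_{z\in\mathcal U}e_c(z)\asymp\rho(c)$ as $c\to\infty$ for every bounded open set $\mathcal U\subset L^q$ that meets $\mathcal O$. For every positive function $\eta$ with $\eta(c)\to0$, the targets satisfying*

$$
\limsup_{c\to\infty}\frac{e_c(z)}{\eta(c)\rho(c)}=\infty
$$

*form a dense $G_\delta$ subset of $\mathcal O$.*

*Proof.* Let $z\in\mathcal U\cap\mathcal O$. We approximate it by targets to which Proposition 4.1 applies. By symmetry, we may assume that there is a point $x_0\in\operatorname{supp}u_+^*$. The function $g=\alpha-p^*$ is nonnegative and vanishes at $x_0$. By interior regularity [8, Chaps. 8, 9], it belongs to $W^{2,q}_{\rm loc}$.

Let $m_r=\|D^2g\|_{L^q(B_{2r}(x_0))}$, so that $m_r\to0$ as $r\to0$. The Poincaré and Sobolev inequalities on $B_{2r}(x_0)$ give an affine function $l$ with

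$$
|g-l|\le Cr^{2-n/q}m_r,\qquad\|\nabla(g-l)\|_q\le Crm_r .
$$

Since $g\ge0=g(x_0)$, the first bound also holds for $|l|$. With $\zeta_r=\zeta((\cdot-x_0)/r)$, it follows that $\|\zeta_rg\|_{W^{2,q}}\le Cm_r$. The function $p_0=p^*+\zeta_rg$ is feasible and equals $\alpha$ on $B_r(x_0)$. For small $r$, it agrees with $p^*$ on $\operatorname{supp}u^*$.

Next let a ball $U\subset B_r(x_0)$ shrink to its center, chosen not to be an atom of $u^*$. We have $0\le L^{-1}(u^*|_U)\le L^{-1}|u^*|\in L^q$ by Corollary 2.4. Dominated convergence and (1.6) give $A^{-1}(u^*|_U)\to0$ in $L^q$.

Put $u_0=u^*-u^*|_U$ and $z_0=A^{-1}u_0+A^*p_0$. Then $(u_0,p_0)$ satisfies (2.1) for $z_0$, and $z_0\in\mathcal U$ if $r$ and $U$ are small. Theorem 3.2 gives $E_c(z_0)=o(\rho(c)^2)$. Proposition 4.1 and (3.5) now prove the first claim.

The sets $\{z\in\mathcal O: e_c(z)\le m\eta(c)\rho(c)\text{ for all }c\ge m\}$, $m=2,3,\dots$, are closed in $\mathcal O$. By the first claim they have empty interior. Baire's theorem gives the second claim. ∎

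### 4.3. A smooth target

Smoothness of the target does not, in general, raise the exponent above its value for $q=\infty$.

**Theorem 4.4.** *Let $A=-\Delta$ and $n\ge2$. There are $f\in C_c^\infty(\Omega)$ and $c_k\to\infty$ such that $z=A^{-1}f$ satisfies $e_{c_k}(z)\ge c_k^{-1/4}(\log c_k)^{-3}$.*

*Proof.* Take $p_0$ and $U$ as in the proof of Theorem 4.2, and disjoint balls $B_{r_k}(x_k)\subset U$, $k\in\mathbb N$. With the functions of Lemma A.1 below, set

$$
w_k=\tau_kw_{\epsilon_k}((\cdot-x_k)/r_k),\qquad\Delta^2w_k=\mu_k+f_k .
$$

We fix $\tau_k>0$ so small that, for every choice of $\epsilon_k$,

$$
w_k\le\alpha,\qquad\|\Delta w_k\|_\infty+\|\mu_k\|_{\mathcal M}+\|f_k\|_{C^k}\le2^{-k}.
$$

Put $p^*=p_0-\sum w_k$, $u^*=\sum\mu_k$ and $f=\Delta^2p_0-\sum f_k\in C_c^\infty(\Omega)$. Since $A^{-1}(\mu_k+f_k)=-\Delta w_k$, we have $A^{-1}u^*+Ap^*=A^{-1}f=z$. Moreover, $|p^*|\le\alpha$, and $p^*=\alpha$ on each $\operatorname{supp}\mu_k$. Hence (2.1) holds. The norm $\|z\|_\infty$ is bounded independently of all the $\epsilon_j$, so (3.5) gives $\|u_c\|_2\le Cc^{1/4}$ with the same independence.

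Fix $k$, write $\epsilon=\epsilon_k$, and let $C_k$ denote constants independent of $c$ and of all the $\epsilon_j$. Since $\Sigma$ has codimension two, there is a nonnegative $\varphi\in C_c^\infty(U)$ that equals one on $\operatorname{supp}\mu_k$ and satisfies $\|\varphi\|_2\le C_k\epsilon$ and $\|\Delta\varphi\|_2\le C_k/\epsilon$. Thus

$$
\frac1{C_k|\log\epsilon|}\le\int\varphi\,du^*=(\varphi,u_c)-(y^*-y_c,\Delta\varphi)\le C_k\big(\epsilon c^{1/4}+\epsilon^{-1}e_c(z)\big).
$$

Choose $c_k=\epsilon^{-4}|\log\epsilon|^{-6}$. For small $\epsilon$ the first term on the right can be absorbed, which leaves

$$
e_{c_k}(z)\ge C_k^{-1}c_k^{-1/4}|\log\epsilon|^{-5/2}.
$$

Since $\log c_k\sim4|\log\epsilon|$ as $\epsilon\to0$, it suffices to take each $\epsilon_k$ small enough. ∎

## 5. Conclusion

Under (H), the predual formulation and the convergence of its Moreau–Yosida regularization hold in every dimension $n\ge2$, without $H^2$ regularity. If the leading coefficients are Lipschitz on some ball, the worst-case error on large balls of $L^q$ is given by (1.1), including the logarithmic factors. Better uniform estimates therefore require further information about the target or the solution.

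## A. Solutions concentrating in codimension two

For $n=2$, the following family is in the spirit of the example of Caffarelli and Friedman [4], which rules out an a priori modulus of continuity for the Laplacian in the biharmonic obstacle problem. Conformal covariance provides it in every dimension.

**Lemma A.1.** *There is a sphere $\Sigma\subset B_1(0)$ of dimension $n-2$ with the following property. For all small $\epsilon>0$ there are $0\le w_\epsilon\in C_c^2(B_1(0))$, a measure $\mu_\epsilon\ge0$ and $f_\epsilon\in C_c^\infty(B_1(0))$ such that*

$$
\Delta^2w_\epsilon=\mu_\epsilon+f_\epsilon,\qquad\|\mu_\epsilon\|_{\mathcal M}\asymp|\log\epsilon|^{-1},\qquad\operatorname{supp}\mu_\epsilon\subset\{w_\epsilon=0\}\cap\{\operatorname{dist}(\cdot,\Sigma)\le C\epsilon\}.
$$

*The functions $w_\epsilon$, $\Delta w_\epsilon$ and each derivative of $f_\epsilon$ are bounded uniformly in $\epsilon$.*

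*Proof.* Let $\pi:\mathbb R^n\to S^n$ be the inverse stereographic projection and $\sigma(x)=2/(1+|x|^2)$. Put $\nu_1=n(n-2)/4$ and $\nu_2=(n+2)(n-4)/4$. By [9, Prop. 1],

$$
\Delta^2\big(\sigma^{(n-4)/2}\,F\circ\pi\big)=\sigma^{(n+4)/2}\,\big[(\Delta_S-\nu_1)(\Delta_S-\nu_2)F\big]\circ\pi, \tag{A.1}
$$

and this identity extends to distributions.

Write points of $S^n$ as $(\xi\sin\theta,\xi'\cos\theta)$, with $\xi\in S^1$, $\xi'\in S^{n-2}$ and $0\le\theta\le\pi/2$. Place the pole of the projection on the circle $\cos\theta=0$. For functions of $\theta$, we have $\Delta_SF=(gF')'/g$ with $g=\sin\theta\cos^{n-2}\theta$. Fix $\theta_0\in(0,1)$ such that $g$ is increasing on $[0,\theta_0]$ and $\theta_0^2(\nu_1+|\nu_2|)\le1$. On $[\epsilon,\theta_0]$, define

$$
TF(\theta)=\int_\epsilon^\theta\frac1{g(s)}\int_\epsilon^sg(r)F(r)\,dr\,ds .
$$

Then $|TF(\theta)|\le\frac12\theta_0^2\max_{[\epsilon,\theta]}|F|$, so Neumann series solve

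$$
V=\frac1{|\log\epsilon|}\int_\epsilon^\theta\frac{ds}{g(s)}+\nu_1TV,\qquad W=T(V+\nu_2W).
$$

Since $\nu_1\ge0$ and $g(s)\asymp s$, the function $V$ is nonnegative, nondecreasing and bounded uniformly in $\epsilon$. The second equation gives $|W|\le\theta_0^2V$. Hence $V+\nu_2W\ge0$, and so $W\ge0$.

Extend $V$ and $W$ by zero to $[0,\epsilon]$. Then $W$ is of class $C^2$, and $(\Delta_S-\nu_2)W=V$. The distribution $(\Delta_S-\nu_1)V$ is the surface measure of $\{\theta=\epsilon\}$ multiplied by $(g(\epsilon)|\log\epsilon|)^{-1}$. Its mass is a fixed multiple of $|\log\epsilon|^{-1}$. The functions $W$, $W'$ and $\Delta_SW$ are bounded uniformly in $\epsilon$. By the differential equations, so is each derivative of $W$ on $[\theta_0/2,\theta_0]$.

Let $\chi\ge0$ be smooth, equal to one on $[0,\theta_0/2]$ and supported in $[0,\theta_0)$. Set $w_\epsilon=\sigma^{(n-4)/2}(\chi W)\circ\pi$ and $\Sigma=\pi^{-1}\{\theta=0\}$. By (A.1), these have the required properties on a fixed ball. A dilation maps that ball into $B_1(0)$. ∎
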